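# Pass-Optimality of Lanczos by Affine Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Reading data again is often cheaper than remembering it. The Lanczos method finds the top principal component of $d$-dimensional data with relative eigengap $\gamma$ in $O(\log d/\sqrt\gamma)$ passes, without storing the covariance matrix. Matching lower bounds were known for algorithms restricted to matrix–vector products. We remove this restriction: every algorithm with $S$ bits of memory, $d\le S\ll d^2\gamma$, needs $\Omega(\log(d^2\gamma/S)/\sqrt\gamma)$ passes. For two machines exchanging $d^{2-\delta}$ bits per round, we also find the leading constant. The optimal number of rounds is $(\delta/4+o(1))\ln d/\sqrt\gamma$ when $\gamma\to0$ subpolynomially. For least squares with condition number $\kappa$, the same argument shows that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ passes or rounds are necessary, down to polynomially small error $\varepsilon$. The proofs rest on an entropy form of the Busemann–Straus–Grinberg inequality.

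## 1 Introduction

Principal Component Analysis (PCA) is routinely applied to data whose covariance matrix is too large to store or transmit. One then scans the data several times, or lets the machines that hold it communicate in rounds. Krylov methods spend one scan or round on each multiplication by the covariance matrix, and need $O(\log d/\sqrt\gamma)$ multiplications (Kuczyński and Woźniakowski, 1992; Musco and Musco, 2015).

A scan allows much more than a multiplication. An algorithm can update its iterate after every sample, keep selected samples, or compute nonlinear sketches. A machine can diagonalize or invert its own part of the data. *Lower bounds on the number of matrix–vector products say nothing about these operations.* It has therefore been unclear whether an algorithm with, say, $d^{1.9}$ bits of memory could use far fewer passes than Lanczos.

In this work, we show that it cannot. *The factors $\log d$ and $1/\sqrt\gamma$ are both forced by the memory limit alone.*

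**Problem Formulation.** The data are rows $x_1,\dots,x_n\in\mathbb R^d$. Let $\Sigma=\sum_t x_tx_t^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and top unit eigenvector $v_1$. The input *has gap $\gamma$* if $\lambda_1>0$ and $\lambda_2\le(1-\gamma)\lambda_1$. An algorithm outputs a unit vector $\hat v$. It *attains overlap $\rho$ at gap $\gamma$* if
$$\mathbb E\langle\hat v,v_1\rangle^2\ge\rho$$
on every input with gap $\gamma$. It *succeeds* if it attains overlap $1/4$. We consider two models.

- A **streaming algorithm** reads the rows $p$ times in a fixed, arbitrary order. It keeps at most $S$ bits between consecutive rows.
- A **protocol** splits the rows between Alice and Bob. In each of $r$ rounds they simultaneously send each other a message of predetermined length, with $B$ bits in total over all rounds. A designated player produces the output.

In both models, local computation is an arbitrary measurable function and a shared random string is free.

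*Remark 1.1.* A streaming algorithm gives a protocol with $2p-1$ rounds and messages of at most $S$ bits. Alice holds the first part of the stream, Bob holds the rest, and they hand the memory back and forth.

**Contribution.**

- **Pass Complexity of PCA.** Any successful algorithm needs $\Omega(\log(d^2\gamma/S)/\sqrt\gamma)$ passes. For $S=d^{2-\delta}$ and subpolynomially small $\gamma$, block Krylov iteration has the optimal number of rounds up to a factor $1+o(1)$. Its number of passes is optimal up to a factor $2+o(1)$. Moreover, $\Omega(\log d)$ passes remain necessary for every fixed ratio $\lambda_1/\lambda_2$, however large.
- **Pass Complexity of Least Squares.** The rate $\sqrt\kappa\log(1/\varepsilon)$ of Chebyshev iteration is optimal among all algorithms with polynomially subquadratic memory or communication, for $\kappa$ and $1/\varepsilon$ up to a power of $d$.

**Paper Organization.** Section 1.1 reviews earlier bounds. Section 2 describes the hard instance and the method. Section 3 states the results, and Section 4 discusses their limits. Proofs are in Appendices A–D, and the standard facts they use are in Appendix E.

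### 1.1 Related Work

**Matrix–Vector Queries.** Simchowitz, El Alaoui and Recht (2018) prove that $\Omega(\log d/\sqrt\gamma)$ adaptive queries $u\mapsto\Sigma u$ are needed for PCA. They show that the overlap with a planted vector grows at most geometrically, and our recursion has the same shape. Braverman et al. (2020) treat linear regression, and Bakshi and Narayanan (2023) treat low-rank approximation. These arguments use the rotational invariance that remains after conditioning on linear queries. An arbitrary message destroys this invariance.

**Linear Measurements.** Kacham and Woodruff (2023) allow $d^{2-\delta}$ general linear measurements of a matrix per round. They prove that low-rank recovery takes $\Omega(\log d/\log\log d)$ rounds. The measurements must be linear, and the bound has no factor $1/\sqrt\gamma$.

**One-Pass Streaming PCA.** Price and Xun (2024) show that a variant of Oja's algorithm works in near-linear space on adversarial streams when $\lambda_1/\lambda_2\gtrsim\log n\log d$. They also prove that vanishing error at a constant ratio needs quadratic space. That lower bound concerns one pass and high accuracy. Ours cover many passes and any constant overlap.

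**Null Vectors.** Dagan, Kur and Shamir (2019) prove an $\Omega(d^2)$ communication bound for finding the vector orthogonal to $d-1$ random vectors. This is the closest result we know for unrestricted algorithms, and our instance is a planted, overdetermined version of theirs. Their instance has gap of order $d^{-2}$. Padding it to gap $\gamma$ gives a bound of $\Omega(1/\gamma)$ bits, which does not limit the passes once $S\ge1/\gamma$.

**Distributed Optimization.** Arjevani and Shamir (2015) prove round lower bounds of order $\sqrt\kappa\log(1/\varepsilon)$ for quadratic objectives. They assume that iterates lie in spans generated by local gradients and Hessians. Their bound without this assumption covers a single round.

## 2 Methodology

**Hide the Component in an Intersection.** Each player receives a random subspace of dimension slightly below $d/2$. The two subspaces share one planted direction. To either player alone, all directions in their own subspace look alike.

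> **Algorithm 1: Planted Intersection**
> 1. **Input:** dimensions $N<d$.
> 2. Draw $v$ uniformly from the unit sphere of $\mathbb R^d$.
> 3. Given $v$, draw $E$ and $F$ independently and uniformly among the $N$-dimensional subspaces containing $v$.
> 4. Give Alice an orthonormal basis of $E$ that depends only on $E$. Do the same for Bob with $F$.

Write $P_E$ for the orthogonal projector onto $E$. Then $\Sigma=P_E+P_F$ and $\Sigma v=2v$. By rotational invariance, $E$ is Haar distributed, and given $E$ the vector $v$ is uniform on the unit sphere of $E$.

**Notation (Public and Private Information).** For a transcript $\Pi$, an outside observer has information $I(v;\Pi)$ about $v$. Alice has $I(v;\Pi\mid E)$ and Bob has $I(v;\Pi\mid F)$. Information is measured in nats.

**Order of Growth.** We bound the observer's information from both sides:
$$I(v;\Pi\mid E)+I(v;\Pi\mid F)\;\le\;I(v;\Pi)\;\le\;\frac dN\,I(v;\Pi\mid E)+\frac BN. \tag{1}$$
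The left inequality holds for every protocol with conditionally independent inputs. The right one comes from convex geometry.

Alice learns nothing from her own message. So by (1), after she speaks, Bob's information is at most $d/N-1$ times what she had before, plus $B/N$. A gap of $\gamma$ is obtained with $d/N-1\approx e^{4\sqrt\gamma}$. This is also the factor by which one Krylov step increases the squared overlap.

**From Eigenvectors to Least Squares.** A linear combination of $O(\log(1/\varepsilon))$ ridge regression solutions amplifies a weak hint about $v$ by a power of $1/\varepsilon$. The regressions can be solved in parallel, so together they take as many rounds as one. To use this reduction, we prove the main bound in the presence of a public hint.

**Space Complexity.** The upper bound comes from the classical algorithm below. We run it in exact integer arithmetic so that its memory can be counted in bits.

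> **Algorithm 2: Block Krylov Iteration**
> 1. **Input:** block size $k$ and number of passes $r$.
> 2. Draw $G\in\{\pm1\}^{d\times k}$ uniformly.
> 3. In pass or round $j=1,\dots,r$, compute and store $\Sigma^jG$.
> 4. Output a unit vector maximizing $u^\top\Sigma u$ over the column span of $G,\Sigma G,\dots,\Sigma^{r-1}G$.

## 3 Theoretical Results

We first treat PCA with a small gap, then least squares, and finally PCA with a large spectral ratio.

**Assumption 3.1 (Parameters).** We have $d\ge576$ and $0<\gamma\le1/64$. Set
$$a=1-2\sqrt\gamma-\frac6{\sqrt d},\qquad \mu=a^{-2},\qquad N=\Big\lceil\frac d{1+\mu}\Big\rceil .$$

Since $1/2\le a<1$, these parameters satisfy
$$N\ge\frac d5,\qquad \frac dN-1\le\mu\le4,\qquad \mu-1\ge4\sqrt\gamma,\qquad \ln\mu\le8\sqrt\gamma+\frac{24}{\sqrt d}, \tag{2}$$
and
$$d-2N>d\,\frac{1-a^2}{1+a^2}-2\ge d(1-a)-2\ge2\sqrt\gamma\,d. \tag{3}$$

### 3.1 Top Principal Component

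**Theorem 3.2 (Rounds and Bits).** Under Assumption 3.1, if a protocol with $r$ rounds and $B$ bits attains overlap $\rho$ at gap $\gamma$, then
$$\rho\le\frac{11}d+\frac{71\,B\,\mu^r}{d^2\sqrt\gamma}.$$
This holds even if the guarantee is required only for inputs of at most $d$ unit rows.

**Corollary 3.3.** There are absolute constants $c,C>0$ such that the following holds under Assumption 3.1. Let $S\ge d$ and $\Lambda:=d^2\gamma/S\ge C$. A successful protocol with messages of at most $S$ bits has $r\ge c\ln\Lambda/\sqrt\gamma$. A successful streaming algorithm with $S$ bits has $p\ge c\ln\Lambda/\sqrt\gamma$. As $\gamma\to0$ and $\Lambda\to\infty$,
$$r\ge\Big(\frac14-o(1)\Big)\frac{\ln\Lambda}{\sqrt\gamma},\qquad p\ge\Big(\frac18-o(1)\Big)\frac{\ln\Lambda}{\sqrt\gamma}.$$

*Proof.* Put $x=r\sqrt\gamma$ and $L=\ln\mu/\sqrt\gamma$. Theorem 3.2 with $B\le2rS$ gives $\Lambda/5\le142\,xe^{Lx}$. Since $\gamma d\ge\Lambda$, we have $L\le32$ when $\Lambda\ge1$, and $L\to4$ in the stated limit. This proves the bounds on $r$. Remark 1.1 gives those on $p$. ∎

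The corollary also has a gap-free form. If $\hat v^\top\Sigma\hat v\ge(1-\varepsilon)\lambda_1$ on an input with gap $2\varepsilon$, then $\langle\hat v,v_1\rangle^2\ge1/2$. So the same bounds, with $\gamma=2\varepsilon$, apply to capturing a $1-\varepsilon$ fraction of the top variance with probability $2/3$.

Call an input an *integer input* if $n\le d^{10}$ and all entries are integers of magnitude at most $d^{10}$.

**Proposition 3.4 (Upper Bound).** Let $160\le k\le d$, $0<\gamma<1$, and
$$r=1+\Big\lceil\frac{\ln(6400\,d/(k\gamma))}{4\sqrt\gamma}\Big\rceil .$$
On integer inputs, Algorithm 2 attains overlap $0.81$ at gap $\gamma$ in $r$ passes or rounds. Its memory and its messages have $O(r^2dk\log d)$ bits.

**Corollary 3.5 (Sharp Constant).** Fix $\delta\in(0,1)$. Let $S=d^{2-\delta}$, and let $d\to\infty$ and $\gamma\to0$ with $\gamma=d^{-o(1)}$. On integer inputs, the least number of rounds of a successful protocol with $S$-bit messages is
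$$\Big(\frac\delta4+o(1)\Big)\frac{\ln d}{\sqrt\gamma}.$$
The least number of passes with $S$ bits of memory is between $1/2-o(1)$ and $1+o(1)$ times this value.

*Proof.* For the upper bound, take $k=d^{1-\delta-o(1)}$ in Proposition 3.4.

For the lower bound, run Algorithm 1 with the parameters for gap $\gamma(1+1/d)$. Round the rows to multiples of $d^{-5}$, so that they form an integer input after scaling. Rounding changes $\Sigma$ by at most $3d^{-7/2}$ in operator norm. On the event of Lemma 3.9 below, the rounded input has gap $\gamma$ by Weyl's inequality. Its top eigenvector is within $o(1)$ of $\pm v$ by the Davis–Kahan theorem. The rounded rows are still functions of $E$ or of $F$, so Proposition 3.6 below applies. The calculation in Corollary 3.3, with $\Lambda=d^{\delta-o(1)}$, finishes the proof. ∎

Theorem 3.2 follows from a stronger statement about the planted instance.

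**Proposition 3.6 (Overlap Growth).** Under Assumption 3.1, draw $(v,E,F)$ by Algorithm 1. Give both players the hint $w=\alpha v+g/\sqrt d$, where $\alpha\ge0$ and $g\sim\mathcal N(0,I_d)$ is independent of $(v,E,F)$. Every protocol with $r$ rounds and $B$ bits satisfies
$$\mathbb E\langle\hat v,v\rangle^2\le\frac{10}d+\frac{\mu^r}{\sqrt\gamma}\Big(20\alpha^2+\frac{70B}{d^2}\Big).$$

The next two lemmas are the two halves of (1). The third describes the spectrum of the instance.

**Lemma 3.7 (Entropic Section Inequality).** Let $1\le N<d$ and let $(v,E)$ be as in Algorithm 1. Let $Z$ be a random variable with $I(v,E;Z)<\infty$. Suppose that for almost every $z$, the law of $v$ given $Z=z$ has a bounded density on the sphere. Then
$$I(v;Z)\le\frac dN\,I(v;Z\mid E)+\frac1N\,I(E;Z).$$

**Lemma 3.8 (Private and Public Information).** Let $X$ and $Y$ be conditionally independent given $v$. Let $\Pi=(M_1,\dots,M_T)$ be a sequence of finite-valued messages. Suppose each $M_t$ is a function of $(X,M_{<t})$ or of $(Y,M_{<t})$, with the choice depending only on $t$. Then
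$$I(v;\Pi\mid X)+I(v;\Pi\mid Y)\le I(v;\Pi).$$

**Lemma 3.9 (Spectrum).** Under Assumption 3.1, let $M=2I-P_E-P_F$. With probability at least $1-e^{-8}$, all eigenvalues of $M$ on $v^\perp$ are at least $2\gamma$. On this event $\Sigma$ has gap $\gamma$ and top eigenvector $v$. Moreover, the pseudoinverse of $M$ satisfies $\mathbb E\operatorname{tr}M^+\le d/(2\sqrt\gamma)$.

### 3.2 Least Squares

Now each row carries a label $y_t$, and $\theta^*$ minimizes $\sum_t(\langle x_t,\theta\rangle-y_t)^2$. An algorithm *solves $(\kappa,\varepsilon)$-least squares* if, whenever $\Sigma\succ0$ has condition number at most $\kappa$, its output satisfies
$$\|\hat\theta-\theta^*\|\le\varepsilon\|\theta^*\|$$
with probability at least $2/3$.

**Theorem 3.10 (Least Squares).** Let $d\ge576$, $192\le\kappa\le d$ and $B\ge d$. If a protocol with $r$ rounds and at most $B$ bits solves $(\kappa,\varepsilon)$-least squares, then
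$$r\ge\frac{\sqrt\kappa}{28}\left(\log_{22}\min\Big\{\frac1{3\varepsilon},\ \frac{d^2}{B\sqrt\kappa}\Big\}-10\right).$$

*Remark 3.11.* Fix $\delta\in(0,1)$. Take $S=d^{2-\delta}$, $192\le\kappa\le d^{\delta/2}$ and $1/d\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. Either $r\ge\sqrt\kappa\ln d$, or $B=2rS$ satisfies $d^2/(B\sqrt\kappa)\ge d^{\delta/3}$ for large $d$. In both cases $r=\Omega_\delta(\sqrt\kappa\log(1/\varepsilon))$, and the same holds for passes. Chebyshev iteration attains this rate with one vector per round.

### 3.3 Large Spectral Ratio

Two subspaces give $\lambda_1/\lambda_2\le2$. More subspaces give any ratio.

**Theorem 3.12 (Large Ratio).** Let $R>1$, $m=\lceil36R\rceil$ and $d\ge\max\{576,m\}$. If a $p$-pass algorithm with $S$ bits attains overlap $\rho$ whenever $\lambda_1\ge R\lambda_2$, then
$$\rho\le\frac{3m}d+\frac{9\,pS\,m^{pm+1}}{d^2}.$$

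For fixed $R$ and $S\le d^{2-\delta}$, success therefore takes $\Omega(\log d)$ passes, as many as the power method uses.

## 4 Conclusion

With polynomially subquadratic memory, arbitrary computation on the data saves at most a constant factor in passes over Krylov methods, for both PCA and least squares, in the parameter ranges above. For PCA on two machines with a subpolynomially small gap, it does not even improve the leading constant.

Several cases remain open. For $\gamma\lesssim S/d^2$, our argument gives only $\Omega(d/\sqrt S)$ passes. For least squares, our bound stops growing once $\varepsilon$ is polynomially small. A factor of two separates the upper and lower bounds on passes, and we do not claim that the dependence on $R$ in Theorem 3.12 is sharp. Finally, the proofs require a vector as output and an adversarial order of rows. They do not cover estimation of $\lambda_1$ alone, or randomly ordered streams.

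## Appendix A. Proof of Theorem 3.2 and Its Lemmas

### A.1 Proof of Lemma 3.7

Let $\sigma$ and $\sigma_E$ be the uniform probability measures on the unit spheres of $\mathbb R^d$ and of $E$. Let $h_z$ be a bounded Borel density of $v$ given $Z=z$, with respect to $\sigma$. Then $I(v;Z)=\mathbb E\ln h_Z(v)$. Define
$$g_z(E)=\int h_z^{N/d}\,d\sigma_E .$$

Consider the star-shaped set $K=\{tu:\|u\|=1,\ 0\le t\le h_z(u)^{1/d}\}$. In polar coordinates, its volume equals that of the unit ball of $\mathbb R^d$. The volume of $K\cap E$ is $g_z(E)$ times that of the unit ball of $E$. Proposition E.1 therefore gives
$$\int g_z(E)^d\,dE\le1. \tag{4}$$

We apply Lemma E.2 twice. First take $T_1=h_Z(v)^{N/d}/g_Z(E)$, with $T_1=0$ if $g_Z(E)=0$. The reference law keeps the distribution of $(E,Z)$ and redraws $v$ from $\sigma_E$. Under it, $T_1$ has mean at most one. Hence
$$\mathbb E\ln T_1\le I(v;Z\mid E).$$

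Next take $T_2=g_Z(E)^d$, with the reference law making $E$ and $Z$ independent. By (4),
$$\mathbb E\ln T_2\le I(E;Z).$$

Almost surely $h_Z(v)>0$. Since $I(v;Z\mid E)$ is finite, the law of $v$ given $(E,Z)$ is absolutely continuous with respect to $\sigma_E$. So $g_Z(E)>0$ almost surely as well, and
$$\frac Nd\ln h_Z(v)=\ln T_1+\frac1d\ln T_2 .$$
Take expectations and multiply by $d/N$. ∎

### A.2 Proof of Lemma 3.8

Expand $H(\Pi\mid X)$ by the chain rule. Messages computed from $X$ contribute zero, and every other message contributes at most $H(M_t\mid M_{<t})$. The same holds for $H(\Pi\mid Y)$ with the roles exchanged. Thus
$$H(\Pi\mid X)+H(\Pi\mid Y)\le H(\Pi). \tag{5}$$

Each event $\{\Pi=\pi\}$ has the form $\{X\in A_\pi,\ Y\in B_\pi\}$. Put $a_\pi(v)=\mathbb P(X\in A_\pi\mid v)$ and $b_\pi(v)=\mathbb P(Y\in B_\pi\mid v)$. By conditional independence, the realized transcript has probability

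- $a_\Pi(v)b_\Pi(v)$ given $v$,
- $b_\Pi(v)$ given $(v,X)$,
- $a_\Pi(v)$ given $(v,Y)$.

Therefore
$$H(\Pi\mid v,X)+H(\Pi\mid v,Y)=H(\Pi\mid v). \tag{6}$$
Subtract (6) from (5). ∎

### A.3 Proof of Lemma 3.9

Work in $v^\perp$. The subspaces $E_0=E\cap v^\perp$ and $F_0=F\cap v^\perp$ are independent and uniform there. They have dimension $\ell=N-1$ and codimension $k=d-N$. Let $\theta_1,\dots,\theta_\ell$ be their principal angles, which are almost surely positive. On $v^\perp$, the eigenvalues of $M$ are $1\pm\cos\theta_i$, and the remaining ones equal $2$.

*The gap.* Let $T$ be the set of unit vectors of $v^\perp$ within distance $2\sqrt\gamma$ of $E_0$. Splitting a Gaussian vector along $E_0$ and its complement shows that $T$ has Gaussian width at most $\sqrt\ell+2\sqrt\gamma\sqrt k$.

The definition of $N$ gives $\ell<a^2(k+1)$, so $\sqrt\ell\le a\sqrt k+1/(2\sqrt k)$. Also $k/\sqrt{k+1}\ge\sqrt k-1/(2\sqrt k)$, and $k>d/2$ by (3). Hence
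$$\frac k{\sqrt{k+1}}-\operatorname{width}(T)\ \ge\ (1-a-2\sqrt\gamma)\sqrt k-\frac1{\sqrt k}\ =\ 6\sqrt{\frac kd}-\frac1{\sqrt k}\ \ge\ 4 .$$
By Proposition E.3, $F_0$ misses $T$ with probability at least $1-e^{-8}$. On that event every $\sin\theta_i$ exceeds $2\sqrt\gamma$. It follows that $1-\cos\theta_i\ge\frac12\sin^2\theta_i\ge2\gamma$.

*The trace.* We have $(1-\cos\theta)^{-1}+(1+\cos\theta)^{-1}=2+2\cot^2\theta$. Therefore
$$\operatorname{tr}M^+\le d+2\sum_i\cot^2\theta_i .$$

Fix $F_0$, and write $E_0$ as the column span of a standard Gaussian matrix $\Gamma$ with $\ell$ columns in $v^\perp$. The numbers $\cot^2\theta_i$ are the eigenvalues of $W_\perp^{-1}W_\parallel$, where
$$W_\parallel=\Gamma^\top P_{F_0}\Gamma,\qquad W_\perp=\Gamma^\top(I-P_{F_0})\Gamma .$$
These are independent $\ell\times\ell$ Wishart matrices with $\ell$ and $k$ degrees of freedom. Thus $\mathbb EW_\parallel=\ell I$ and $\mathbb EW_\perp^{-1}=I/(k-\ell-1)$. By (3),
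$$\mathbb E\sum_i\cot^2\theta_i=\frac{\ell^2}{d-2N}\le\frac d{8\sqrt\gamma}.$$
Hence $\mathbb E\operatorname{tr}M^+\le d+d/(4\sqrt\gamma)\le d/(2\sqrt\gamma)$. ∎

### A.4 Proof of Proposition 3.6

The random string is independent of the instance and the hint, so we may fix it. Let $h=I(v;w)$. Comparing the law of $w$ given $v$ with $\mathcal N(0,I_d/d)$ gives $h\le\alpha^2d/2$. The hint is independent of $(E,F)$ given $v$. Therefore each of $I(v;w\mid E)$, $I(v;w\mid F)$, $I(E;w)$ and $I(F;w)$ is at most $h$.

Let $\Pi$ consist of some initial rounds of the protocol, possibly followed by one message of the next round. Put $Z=(w,\Pi)$. Lemma 3.8, applied conditionally on $w$, gives
$$I(v;Z\mid E)+I(v;Z\mid F)\le2h+I(v;\Pi\mid w)=h+I(v;Z). \tag{7}$$

The hypotheses of Lemma 3.7 hold. Indeed, $I(v,E;Z)\le h+B\ln2$. The density of $v$ given $Z$ is proportional to a Gaussian likelihood times a probability, so it is bounded. The lemma gives
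$$I(v;Z)\le\frac dN\,I(v;Z\mid E)+\frac{h+B\ln2}N. \tag{8}$$
Combining (7), (8) and (2),
$$I(v;Z\mid F)\le\mu\,I(v;Z\mid E)+\beta,\qquad \beta:=h+\frac{h+B\ln2}N. \tag{9}$$
The same inequality holds with $E$ and $F$ exchanged.

Let $\Pi_t$ be the transcript of the first $t$ rounds, and set
$$J_t=\max\{I(v;w,\Pi_t\mid E),\ I(v;w,\Pi_t\mid F)\}.$$
Apply (9) with $\Pi$ equal to $\Pi_{t-1}$ followed by Alice's message in round $t$.

- Her message is a function of $(E,w,\Pi_{t-1})$, so $I(v;Z\mid E)\le J_{t-1}$.
- Bob's message in round $t$ is a function of $(F,w,\Pi_{t-1})$, so $I(v;Z\mid F)=I(v;w,\Pi_t\mid F)$.

Together with the symmetric argument, this yields $J_t\le\mu J_{t-1}+\beta$. Since $J_0\le h\le\beta$, (2) gives
$$J_r\le\frac{\beta\mu^{r+1}}{\mu-1}\le\frac{\beta\mu^r}{\sqrt\gamma},\qquad \beta\le\alpha^2d+\frac{3.5B}d .$$
Lemma E.4, applied to the player who produces the output, gives $\mathbb E\langle\hat v,v\rangle^2\le(4J_r+2)/N$. Now use $N\ge d/5$. ∎

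### A.5 Proof of Theorem 3.2

Run the protocol on the $2N\le d$ unit rows of Algorithm 1. By Lemma 3.9,
$$\mathbb E\langle\hat v,v\rangle^2\ge(1-e^{-8})\rho .$$
Compare this with Proposition 3.6 for $\alpha=0$. ∎

## Appendix B. Proof of Proposition 3.4

This is the standard Chebyshev argument, included for its constants.

The entries of $\Sigma^jG$, and their partial sums over rows, are integers of $O(j\log d)$ bits. One pass computes $\Sigma^jG$ from $\Sigma^{j-1}G$. So does one round, in which the players exchange their partial sums. The stored matrices determine the output. This proves the resource bounds.

Let $u=GG^\top v_1$. The variable $\langle u,v_1\rangle=\|G^\top v_1\|^2$ has mean $k$ and variance at most $2k$. Also $\mathbb E\|u\|^2=k(d+k-1)\le2kd$. By the inequalities of Chebyshev and Markov, with probability at least $0.9$ we have both $\langle u,v_1\rangle\ge k/2$ and $\|u\|^2\le40kd$. On that event
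$$\tan^2\angle(u,v_1)\le160\,d/k .$$

Let $f$ be the Chebyshev polynomial of degree $r-1$ for the interval $[0,(1-\gamma)\lambda_1]$. It is bounded by one in absolute value on this interval, and
$$f(\lambda_1)\ge\frac12\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^{r-1}\ge\frac12e^{2\sqrt\gamma(r-1)}.$$
The vector $f(\Sigma)u$ lies in the search space, and $\tan^2\angle(f(\Sigma)u,v_1)\le\gamma/10$. Therefore
$$\lambda_1(1-\gamma/10)\le\hat v^\top\Sigma\hat v\le\lambda_1\big(1-\gamma\sin^2\angle(\hat v,v_1)\big).$$
Thus $\langle\hat v,v_1\rangle^2\ge0.9$ with probability at least $0.9$. ∎

## Appendix C. Proof of Theorem 3.10

Set $\gamma=3/\kappa$, so that Assumption 3.1 holds. Let
$$q=\Big\lfloor\log_{22}\min\Big\{\frac1{3\varepsilon},\frac{d^2}{B\sqrt\kappa}\Big\}\Big\rfloor .$$
We may assume $q\ge10$, since otherwise the claim is trivial. Then
$$3\varepsilon\le22^{-q},\qquad \frac B{d^2\sqrt\gamma}\le22^{-q}. \tag{10}$$
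Use the instance of Proposition 3.6 with $\alpha=100\cdot2^{-q}\gamma^{1/4}$. Since $B\ge d$, (10) gives $d\sqrt\gamma\ge22^q$. Hence $\alpha\sqrt d\ge100$.

**The regressions.** For $j=1,\dots,q$ let $\delta_j=\gamma(1+j/q)\in(\gamma,2\gamma]$. Alice and Bob form labeled rows whose squared losses are, respectively,
$$\|(I-P_E)\theta\|^2+\tfrac{\delta_j}2\|\theta-w\|^2,\qquad \|(I-P_F)\theta\|^2+\tfrac{\delta_j}2\|\theta-w\|^2 .$$
The Gram matrix is $M+\delta_jI$, with $M$ as in Lemma 3.9. Its condition number is at most $1+2/\gamma\le\kappa$. The solution is
$$\theta_j^*=\delta_j(M+\delta_jI)^{-1}w .$$

The players run $100q$ independent copies of the protocol on each problem, all in parallel. This takes $r$ rounds and at most $100q^2B$ bits. By Hoeffding's inequality, except with probability $qe^{-5q}$, more than half the copies are accurate for every $j$.

For each $j$, the output player selects the answer $\hat\theta_j$ that is the center of the smallest ball containing more than half the answers. An accurate answer achieves radius at most $2\varepsilon\|\theta_j^*\|$, and every such ball contains an accurate answer. Therefore
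$$\|\hat\theta_j-\theta_j^*\|\le3\varepsilon\|\theta_j^*\|\qquad(j=1,\dots,q). \tag{11}$$

**The filter.** Partial fractions give
$$\varphi(x):=\prod_{j=1}^q\frac{\delta_j}{x+\delta_j}=\sum_{j=1}^qc_j\frac{\delta_j}{x+\delta_j},\qquad c_j=\prod_{i\ne j}\frac{q+i}{i-j}.$$
The coefficients satisfy
$$\sum_j|c_j|\le\sum_j\frac{(2q)^{q-1}}{(j-1)!\,(q-j)!}=\frac{(4q)^{q-1}}{(q-1)!}\le(4e)^q\le11^q. \tag{12}$$
The output player forms $z=\sum_jc_j\hat\theta_j$ and returns $\hat v=z/\|z\|$, or any unit vector if $z=0$. Note that $\sum_jc_j\theta_j^*=\varphi(M)w$.

**The error.** Write $w=bv+\xi$ with $\xi\perp v$, and put $\tau^2=\frac\gamma2\,\xi^\top M^+\xi$. Lemma 3.9 gives $\mathbb E\tau^2\le\sqrt\gamma/4$. With probability at least $0.98$, all of the following hold:

- inequality (11);
- the gap event of Lemma 3.9;
- $\tau\le5\gamma^{1/4}$, by Markov's inequality;
- $b\ge\alpha-3/\sqrt d\ge0.97\alpha$.

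We work on this event. For $x>0$,
$$\frac{\delta_j^2}{(x+\delta_j)^2}\le\frac{\delta_j}{4x}\le\frac\gamma{2x}.$$
Hence $\|\delta_j(M+\delta_jI)^{-1}\xi\|\le\tau$, and $\|\theta_j^*\|\le b+\tau$.

For $x\ge2\gamma$, each factor of $\varphi(x)$ is at most $1/2$. Use the preceding estimate for one factor and this bound for the others. We obtain $\|\varphi(M)\xi\|\le2^{1-q}\tau$. Also $\varphi(M)v=v$. With (10)–(12),
$$\|z-bv\|\le2^{1-q}\tau+2^{-q}(b+\tau)\le0.15\,\alpha+2^{-q}b\le b/5 .$$
So $\langle\hat v,v\rangle^2\ge0.96$ on the event, and $\mathbb E\langle\hat v,v\rangle^2\ge0.94$.

**The round count.** Proposition 3.6 and (10) now imply
$$0.9\le\mu^r\big(2\cdot10^5\cdot4^{-q}+7000\,q^2\,22^{-q}\big)\le2.07\cdot10^5\cdot4^{-q}\mu^r .$$
Thus $\mu^r\ge4^{q-9}$. By (2) and $\kappa\le d$, we have $\ln\mu\le38/\sqrt\kappa$. Hence $r\ge(q-9)\sqrt\kappa/28$, which proves the theorem. ∎

## Appendix D. Proof of Theorem 3.12

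Here $N=\lceil d/m\rceil$. Draw $v$ uniformly. Given $v$, draw independent uniform $N$-dimensional subspaces $E_1,\dots,E_m$ containing it. Stream an orthonormal basis of each $E_j$, depending only on $E_j$, in order. Then $\Sigma v=mv$.

**The ratio.** Put $D=d-1$ and $\ell=N-1\le D/m$. If $\ell=0$, then $\lambda_2=0$. Otherwise, represent $E_j\cap v^\perp$ as the column span of a $D\times\ell$ standard Gaussian matrix $\Gamma_j$. By Proposition E.3, with probability at least $1-(m+1)e^{-D/18}\ge0.9$,
$$\min_js_{\min}(\Gamma_j)\ge\sqrt D/2,\qquad \big\|[\Gamma_1,\dots,\Gamma_m]\big\|\le3\sqrt D .$$
On this event, the restriction of $\Sigma$ to $v^\perp$ is at most $\frac4D\sum_j\Gamma_j\Gamma_j^\top\preceq36I$. So $v_1=\pm v$ and $\lambda_1\ge R\lambda_2$.

**The information.** Fix the random string. Let $\Pi_t$ record the memory at the first $t$ boundaries between subspaces, for $t\le pm-1$. Put $I_t=I(v;\Pi_t)$.

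Suppose the $t$-th state is written after reading $E_j$. Apply Lemma 3.8 with $X=E_j$ and $Y=(E_i)_{i\ne j}$. This gives
$$I(v;\Pi_t\mid E_j)=I(v;\Pi_{t-1}\mid E_j)\le I_{t-1}.$$
Lemma 3.7 then yields $I_t\le mI_{t-1}+pmS/N$. Since $I_0=0$,
$$I_{pm-1}\le2pS\,m^{pm-1}/N .$$

The output is a function of $(E_m,\Pi_{pm-1})$. By Lemmas 3.8 and E.4,
$$0.9\,\rho\le\frac{4I_{pm-1}+2}N\le\frac{2m}d+\frac{8\,pS\,m^{pm+1}}{d^2},$$
after averaging over the random string. ∎

## Appendix E. Mathematical Tools

**Proposition E.1 (Busemann–Straus–Grinberg).** Let $1\le N<d$, and let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$. For every bounded Borel set $K\subset\mathbb R^d$,
$$\int\Big(\frac{\operatorname{vol}_N(K\cap E)}{\omega_N}\Big)^d\,dE\le\Big(\frac{\operatorname{vol}_d(K)}{\omega_d}\Big)^N,$$
where $dE$ is the Haar probability measure on $N$-dimensional subspaces.

The inequality is due to Busemann and Straus (1960) and Grinberg (1991). For bounded Borel sets, see Gardner (2007), or apply the functional version of Dann, Paouris and Pivovarov (2016) to the indicator of $K$.

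**Lemma E.2 (Change of Measure).** Suppose $\mathrm{KL}(P\|Q)<\infty$, $T\ge0$ and $\mathbb E_QT\le1$. Then $\mathbb E_P\ln T$ is defined in $[-\infty,\infty)$ and is at most $\mathrm{KL}(P\|Q)$.

*Proof.* Let $L=dP/dQ$. Then $\ln T\le\ln L+T/L-1$ holds $P$-almost surely, and $\mathbb E_P[T/L]\le1$. ∎

**Proposition E.3 (Gaussian Matrices).**

1. (Gordon, 1988, combined with Gaussian concentration.) Let $T$ be a closed subset of the unit sphere of $\mathbb R^D$. Define $\operatorname{width}(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ for a standard Gaussian $g$. If $t=k/\sqrt{k+1}-\operatorname{width}(T)>0$, then a uniform subspace of codimension $k$ meets $T$ with probability at most $e^{-t^2/2}$.
2. (Davidson and Szarek, 2001.) Let $\Gamma$ be a $D\times\ell$ standard Gaussian matrix with $\ell\le D$, and let $t\ge0$. Each of the bounds $s_{\min}(\Gamma)\ge\sqrt D-\sqrt\ell-t$ and $\|\Gamma\|\le\sqrt D+\sqrt\ell+t$ fails with probability at most $e^{-t^2/2}$.

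**Lemma E.4 (Overlap from Information).** Let $(v,E)$ be as in Algorithm 1. If the unit vector $\hat v$ is a function of $(E,Z)$, then
$$\mathbb E\langle\hat v,v\rangle^2\le\frac{4I(v;Z\mid E)+2}N .$$

*Proof.* For a fixed unit vector $u$ and $v$ uniform on the sphere of $E$,
$$\mathbb E\langle u,v\rangle^{2j}\le\frac{(2j-1)!!}{N(N+2)\cdots(N+2j-2)}\le\frac{(2j-1)!!}{N^j}.$$
Comparison with Gaussian moments gives $\mathbb E\exp(N\langle u,v\rangle^2/4)\le\sqrt2$. Apply Lemma E.2 to $T=\exp(N\langle\hat v,v\rangle^2/4)/\sqrt2$, with the reference law that redraws $v$ uniformly on the sphere of $E$. ∎

## Appendix F. Related Work in Information Complexity and Convex Geometry

**Information Cost.** Inequality (5) is the known fact that internal information cost is at most external information cost (Barak et al., 2010). Identity (6) is the rectangle property of protocols. Lemma 3.8 is their difference.

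**Random Sections.** Klartag and Regev (2011) prove a communication lower bound by controlling the intersection of a spherical set with a random subspace. We use Proposition E.1 for a related purpose. Its exact exponents produce the coefficient $d/N$ in Lemma 3.7, and any constant-factor loss in that coefficient would remove the factor $1/\sqrt\gamma$ from our bounds. The passage from an integral inequality to an entropy inequality follows the duality of Carlen and Cordero-Erausquin (2009).

**Regression and Spectral Projection.** Frostig et al. (2016) compute principal component projections from ridge regressions. Braverman et al. (2020) transfer eigenvalue lower bounds to regression in the query model. Appendix C is a reduction of the same kind, arranged so that no regression depends on the answer to another.
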